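# Optimal Opacity Rates Against a Colluded Opponent Are Computable in Turn-Based Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves a quantitative opacity-enforcement problem for finite turn-based stochastic games whose two players are perfectly informed. Player 1 (P1) must satisfy a parity objective with probability one while hiding a stream of secrets from a partially informed observer. Player 2 (P2) cannot talk to the observer, but the two may agree on a code and a key, and she may then signal through her moves. Opacity is measured by the long-run conditional entropy per step of the secrets given the observations, for an observer who knows both strategies. We prove that this game has a value, that the value can be computed to any precision, and that a near-optimal finite-memory winning strategy can be synthesized. No connectivity or mixing is assumed, and P2's memory is unrestricted. Without chance moves, each player can enforce the value, up to any positive error, with probability one. If either player is made blind, no algorithm approximates the rate that P1 can guarantee.

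## I. Introduction

Opacity asks that an observer who watches a system through imperfect sensors be unable to infer its secret. In the classical formulation, every secret behavior needs an innocent behavior that looks the same [2], [3]. Quantitative formulations measure the probability of behaviors without such a cover [4] or, following Shannon [5], the conditional entropy of the secret. Shi, Bu and Fu [6] compute locally optimal policies for the latter measure in finite-horizon Markov decision processes. Molloy and Nair [7] optimize the conditional entropy of a trajectory when the observer sees the controls. Neither model has an active opponent.

Shi, Kulkarni, Rahmani and Fu [1] introduced an opponent who sides with the observer. An agent (player 1/P1) pursues a temporal goal. The opponent (player 2/P2) sees everything and tries to expose him, but has no direct line to the observer. For deterministic turn-based arenas, they show that a winning P1 can either stay opaque surely or be exposed surely. They leave open stochastic games, other information structures, and quantitative measures.

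The observer of [1] makes no use of P2's strategy. Colluding parties, however, can agree beforehand on what her moves will mean, and the arena then becomes a covert channel [8], [9]. Consider a patrol robot that repeatedly makes confidential decisions while a compromised traffic controller, which sees them, closes lanes. The closures alter the robot's visible route and can carry the decisions out. In Example 1, the secret is opaque in the sense of [1], yet the observer recovers all of it with probability one. How much uncertainty can P1 preserve against every such code while still winning?

We answer this question for finite turn-based stochastic arenas with parity goals and perfectly informed players.

- The optimal conditional entropy rate is the same whether P1 commits first or P2 and the observer commit first to a keyed code. It is computable to any precision, together with a near-optimal finite-memory winning strategy (Theorem 1).
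- In arenas without chance moves, this rate is a sharp probability-one threshold (Theorem 2).
- If either player is blind, approximation is impossible (Theorem 3).

The measure is a rate, so it concerns secrets that keep being produced. It is zero for a secret consisting of a single bit.

The main obstacle is that conditional entropy is not a sum of stage rewards, because P2 can spend spare signaling capacity on secrets produced arbitrarily long ago. We subtract a divergence term that measures this spare capacity. The resulting signed quantity is additive over blocks, up to a small error, for both players.

The closest result we know is by Shemuel, Sabag and Permuter [10], for finite-state channels whose encoder sees the state and the output. They bound the capacity by computable block expressions and characterize it for strongly connected channels. In our game the channel is controlled by an adaptive adversary, who also produces the information to be sent and has a temporal goal, and the arena need not be connected. Minimax capacity with a shared key goes back to [11]. Entropy has also been used as an objective for games on graphs [12], [13].

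Several of our tools are borrowed. We use strategies as channel inputs [14], a logarithmic charge for the state between blocks [15], and random tree codes [15], [16]. The recursion on subarenas follows [17], [18], and the two-sided value iteration is in the spirit of [19].

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Notations.* The set of distributions on a finite set $X$ is $\mathcal D(X)$. Logarithms are binary, $H$ is Shannon entropy, and $Z^n=Z_1\dots Z_n$. In almost-sure statements, the terms $O(\cdot)$ and $o(\cdot)$ may depend on the outcome.

We use three standard facts. A continuous concave-convex function on a product of compact convex subsets of Euclidean spaces has a saddle point. A nonnegative supermartingale is almost surely bounded. A martingale whose increments have uniformly bounded second moments is almost surely $o(m)$ at time $m$ (the strong law).

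**Definition 1 (Arena).** An arena $G$ is a finite directed multigraph with states $S=S_1\cup S_2\cup S_c$, edges $E$, an initial state $s_0$, and a priority in $\mathbb N$ for each state. Every state has an outgoing edge. Player $i$ chooses the edge at states of $S_i$. At chance states, those of $S_c$, the edge is drawn with given positive rational probabilities.

Let $N=|S|$, and let $p$ be the least probability of a chance edge, with $p=1$ if there is none. An infinite play is *winning* for P1 if the largest priority occurring infinitely often is even. Products with deterministic parity automata give all $\omega$-regular goals, including those of [1].

A strategy maps each history ending in its player's state to a distribution on outgoing edges. A strategy of P1 is *winning* if it produces a winning play with probability one against every strategy of P2.

The set of states from which P1 has a winning strategy is computable, and one computable memoryless strategy wins from all of them [20]. Neither P2, chance, nor a winning strategy leaves this set. We assume that it contains $s_0$ and delete all other states.

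A *subarena* is a set $U\subseteq S$ in which every player state has an edge into $U$ and every chance state has all its edges into $U$. A strategy *in $U$* uses only edges inside $U$. An *exit* of player $i$ from $U$ is a state outside $U$ reached by an edge from $U\cap S_i$. A subarena $T\subseteq U$ is an *$i$-trap of $U$* if player $i$ has no edge from $T$ to $U\setminus T$. An $i$-trap of an $i$-trap is an $i$-trap.

For $X\subseteq U$, the *attractor* $\mathsf{Attr}_i(X)$ in $U$ is built from $X$ in stages. A state of player $i$ or of chance is added once one of its edges leads into the set. A state of the other player is added once all its edges in $U$ do. The stage at which a state is added is its *rank*, and $X$ has rank $0$. If player $i$ chooses edges that lower the rank, then a positive rank drops at the next step with probability at least $p$. The set $U\setminus\mathsf{Attr}_i(X)$ is an $i$-trap of $U$.

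### B. Problem formulation

**Definition 2 (Observations and secrets).** Each edge carries an observation from a finite set $\Omega$ and a secret symbol from a finite set $\Sigma$. Those of the $t$-th edge of the play are $Y_t$ and $Z_t$.

For instance, $Z_t$ may record whether a regular property holds at time $t$, or it may be the edge itself. The information structure is as follows.

- P1 and P2 see the whole history. The observer sees only $Y_1,Y_2,\dots$
- The observer knows the arena and both strategies.
- P2 and the observer may share a random key $\kappa$, drawn before the play and not given to P1. A *keyed strategy* is a random deterministic strategy $\pi_2^\kappa$.

Private randomization by P2 needs no separate treatment, since hiding the key from the observer can only increase conditional entropy.

**Definition 3 (Surprisal).** For a strategy $\pi_1$ and a deterministic strategy $\pi_2$, put
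$$\ell_n=-\log {\Pr}^{\pi_1,\pi_2}(Z^n\mid Y^n),\qquad \underline\ell=\liminf_n\frac{\ell_n}{n},\qquad \overline\ell=\limsup_n\frac{\ell_n}{n}.$$
For a keyed strategy, $\ell_n$ is computed for the profile $(\pi_1,\pi_2^\kappa)$.

Thus $\mathbb E\ell_n$ is $H(Z^n\mid Y^n)$, or $H(Z^n\mid Y^n,\kappa)$ in the keyed case.

**Definition 4 (Opacity rates).** With $\pi_1$ ranging over winning strategies from $s_0$, let
$$\underline V=\sup_{\pi_1}\ \inf_{\pi_2\text{ deterministic}}\ \liminf_n\tfrac1n H(Z^n\mid Y^n),$$
$$\overline V=\inf_{\pi_2^\kappa\text{ keyed}}\ \sup_{\pi_1}\ \limsup_n\tfrac1n H(Z^n\mid Y^n,\kappa).$$

Fatou's lemma, applied to the average over keys, gives $\underline V\le\overline V$.

**Problem 1.** Given a labeled arena and a rational $\varepsilon>0$, compute $\underline V$ within $\varepsilon$, and construct a winning strategy that guarantees the rate $\underline V-\varepsilon$.

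## III. Main Results

We first define a finite block game and show how each player turns its value into a long-run guarantee. We then classify subarenas by who can enforce a given rate, and combine the results by value iteration.

The following lemma lets us bound the surprisal by a guessing rule and compose strategies. Part (a) is Barron's inequality [21].

**Lemma 1.**

(a) If $q_n(\cdot\mid y)\in\mathcal D(\Sigma^n)$ for each $y\in\Omega^n$, then $\Pr[\ell_n>-\log q_n(Z^n\mid Y^n)+t]\le2^{-t}$. In particular, $\ell_n\le-\log q_n(Z^n\mid Y^n)+O(\log n)$ almost surely.

(b) Suppose that two laws on plays give positive probability to an event $A$ and agree when conditioned on $A$. Then the difference of their surprisals is almost surely bounded on $A$.

*Proof.* For (a), the ratio $q_n(Z^n\mid Y^n)/\Pr(Z^n\mid Y^n)$ has mean at most $1$. Apply Markov's inequality, and then Borel–Cantelli with $t=2\log n$.

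For (b), it suffices to compare $\Pr$ with $\Pr(\cdot\mid A)$. Their surprisals differ by $\log\Pr(A\mid Z^n,Y^n)-\log\Pr(A\mid Y^n)$. By martingale convergence, both conditional probabilities have limits that are almost surely positive on $A$. ∎

We use (b) as follows. Suppose that, after a history of positive probability, a profile behaves like a second profile for as long as the play stays in $U$. On the event that it stays there forever, the two profiles almost surely have the same $\underline\ell$ and $\overline\ell$. Hence an almost-sure guarantee proved in $U$ holds on that event even against an opponent who may leave $U$: replace the opponent's exit moves by arbitrary moves in $U$. With $U=S$, this says that a finite prefix does not affect the rates. For keyed strategies we apply the argument to each key separately.

**Definition 5 (Block game).** Fix a subarena $U$, a state $s\in U$ and an integer $k\ge1$. Let $\mathcal A$ and $\mathcal B$ be the finite sets of deterministic $k$-step strategies in $U$ from $s$, for P1 and P2 respectively. Let $\mathcal Q$ consist of all $Q\in\mathcal D(\Omega^k)$ with $Q\ge|\Omega|^{-k}/2$. For $\alpha\in\mathcal D(\mathcal A)$ and $b\in\mathcal B$, let $P^{\alpha,b}$ be the law of $(Z^k,Y^k)$. Define
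$$F(\alpha,Q,b)=-\sum_{z,y}P^{\alpha,b}(z,y)\log\frac{P^{\alpha,b}(z,y)}{Q(y)},\qquad J_k(U,s)=\max_{\alpha,\ Q\in\mathcal Q}\ \min_{b}F(\alpha,Q,b).$$

The payoff $F$ is $H(Z^k\mid Y^k)$ minus the Kullback–Leibler divergence of the observation law from $Q$. Thus P1 announces a law for the observations and is charged for P2's ability to move them away from it. The value $J_k$ can be negative.

**Lemma 2.** There are $\mu\in\mathcal D(\mathcal B)$ and a positive function $w$ on $\mathsf{Supp}(\mu)\times\Sigma^k\times\Omega^k$ such that
$$\sum_{b,z}\mu(b)\,w(b,z,y)\le1\quad\text{for all }y,\tag{1}$$
$$\sum_b\mu(b)\,\mathbb E^{\alpha,b}\big[-\log w(b,Z^k,Y^k)\big]\le J_k(U,s)+2\quad\text{for all }\alpha.\tag{2}$$

*Proof.* The law $P^{\alpha,b}$ is linear in $\alpha$. Hence $F$ is continuous and, by the log-sum inequality, jointly concave in $(\alpha,Q)$. The minimax theorem gives $\mu$ with $\sum_b\mu(b)F(\alpha,Q,b)\le J_k(U,s)$ for all $\alpha$ and $Q$.

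Let $\mathcal W$ be the compact convex set of functions $w\ge|\Sigma|^{-k}/2$ that satisfy (1). Given $\alpha$, put
$$P(y)=\sum_{b,z}\mu(b)P^{\alpha,b}(z,y),\qquad Q(y)=\frac{P(y)+|\Omega|^{-k}}2,\qquad w(b,z,y)=\frac{P^{\alpha,b}(z,y)}{4Q(y)}+\frac{|\Sigma|^{-k}}2 .$$
Since $P\le2Q$, we have $w\in\mathcal W$. Dropping the second summand of $w$ shows that (2) holds for this $\alpha$. The left side of (2) is linear in $\alpha$, and continuous and convex in $w\in\mathcal W$. A second application of the minimax theorem gives one $w$ for all $\alpha$. ∎

These dual objects yield a code that works against every strategy of P1.

**Lemma 3.** Let $U$ be a nonempty subarena, let $k\ge1$, and put
$$\chi=\frac{\max_{s\in U}J_k(U,s)+2+\log N}{k}.$$
P2 has a keyed strategy in $U$ such that, from every state of $U$ and against every strategy of P1 in $U$, almost surely $\overline\ell\le\max(\chi,0)$. If $\chi<0$, the observer almost surely recovers the whole secret sequence from the key and the infinite observation sequence.

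*Proof.* Take $(\mu_s,w_s)$ from Lemma 2 for each $s\in U$. Cut the play into blocks of $k$ steps. Let block $i$ start at $s_i$ and carry the strings $z_i$ and $y_i$.

A *node* is a sequence $(s'_1,z'_1,\dots,s'_{i-1},z'_{i-1},s'_i)$ of states in $U$ and strings in $\Sigma^k$. The key assigns to each such node $u$ an independent entry $b(u)$ with law $\mu_{s'_i}$. In block $i$, P2 plays $b(u_i)$, where $u_i=(s_1,z_1,\dots,s_i)$ is the true node.

After $m$ blocks, the observer gives each *hypothesis* $(s'_1,z'_1,\dots,s'_m,z'_m)$, with nodes $u'_1,\dots,u'_m$, the weight
$$\prod_{i\le m}\frac{w_{s'_i}(b(u'_i),z'_i,y_i)}{N}.$$
Let $\theta_m$ be the weight of the true hypothesis, with $\theta_0=1$.

*The true weight.* Given the first $i-1$ blocks and the entries used in them, $b(u_i)$ has law $\mu_{s_i}$. P1's behavior in block $i$ is a mixture of deterministic $k$-step strategies, and this mixture does not depend on that entry. By (2), the bounded variable $\log(\theta_{i-1}/\theta_i)$ has conditional mean at most $k\chi$. The strong law gives, almost surely and uniformly in $0\le j\le m$,
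$$\log(\theta_j/\theta_m)\le(m-j)k\chi+o(m).\tag{3}$$

*The false weights.* For $j<m$, let $\Theta_{m,j}$ be the total weight of the hypotheses whose first wrong pair $(s',z')$ is pair $j+1$. Condition on the first $m$ blocks and on $b(u_1),\dots,b(u_m)$. The other entries have not been read, so they keep their independent laws.

Fix the first $j+1$ pairs of such a hypothesis. All its nodes from $u'_{j+2}$ on are false. Sum over the remaining pairs, beginning with the last. By (1) and $|U|\le N$, each summation contributes a factor at most $1$ in expectation. The sum over pair $j+1$ contributes at most $M=|\Sigma|^k\max_s\max w_s$. So the conditional mean of $\Theta_{m,j}$ is at most $M\theta_j$. By Markov's inequality and Borel–Cantelli, almost surely
$$\Theta_{m,j}\le m^3M\theta_j\quad\text{for all large }m\text{ and all }j<m.\tag{4}$$

Now normalize the weights and sum out the states. For each key, this gives a guessing rule $q_{mk}$. By (3) and (4),
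$$-\log q_{mk}(Z^{mk}\mid Y^{mk})\le\max_{j\le m}\log(\theta_j/\theta_m)+O(\log m)\le mk\max(\chi,0)+o(m).$$
Guess the symbols of an incomplete block uniformly. Lemma 1(a) then gives the first claim.

If $\chi<0$, then $\theta_m$ grows exponentially by (3), while $\Theta_{m,j}$ grows at most polynomially for fixed $j$. The heaviest hypothesis is therefore eventually correct on every fixed prefix. ∎

P1 faces a further difficulty. The block game may be favorable only from one state of a subarena, and P2 may leave the subarena in the middle of a block. We use much longer blocks in larger subarenas, so that their gains pay for interruptions in smaller ones.

Fix $\delta\in(0,1]$ with $1/\delta$ an integer, and put
$$R=\lceil\log|\Sigma|\rceil,\qquad c=R+\lceil\log|\Omega|\rceil,\qquad C=2c+N,\qquad \mathcal R=\{\delta,2\delta,\dots,R\}.$$
Choose an integer $\Lambda$ such that
$$\Lambda\ge\frac{8C}{\delta}\Big(\frac2p\Big)^N\qquad\text{and}\qquad\frac{\delta k}2\ge N+3+2\log k\quad\text{for all }k\ge\Lambda.\tag{5}$$

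For each nonempty subarena $U$, let $k_U=\Lambda^{|U|}$. For each $s\in U$, compute by grid search an integer $\hat J(U,s)$ at distance less than $1$ from $J_{k_U}(U,s)$. Let
$$g(U)=\max_{s\in U}\hat J(U,s)/k_U,$$
and let $s_U$ attain the maximum. By continuity, we can also find rational $\alpha_U$ and $Q_U$ for the block game at $s_U$ with
$$\min_bF(\alpha_U,Q_U,b)>k_U\,g(U)-1.\tag{6}$$

**Definition 6 (Rounds).** A strategy of P1 *plays in rounds* if it divides the play into consecutive rounds of the following types, each type being determined by the preceding history.

- A *step* consists of one edge. Its *credit* is $-C$.
- A *$T$-block*, for a nonempty subarena $T$, starts at $s_T$. P1 draws a fresh strategy from $\alpha_T$ and follows it. The block ends after $k_T$ edges, or as soon as P2 takes an edge out of $T$, in which case it is *aborted*. Its credit is $\delta k_T/2$, reduced by $Ck_T$ if it is aborted.

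**Lemma 4.** Let $r\in\mathcal R$. Suppose that P1 plays in rounds and uses only $T$-blocks with $g(T)\ge r$. Let $\eta_i$ be the credit of round $i$, and let $m$ be the number of rounds completed by time $n$. Against every deterministic strategy of P2, almost surely
$$\ell_n\ge(r-\delta)n+\sum_{i\le m}\eta_i-o(n).$$

*Proof.* Let round $i$ have length $n_i$ and maximal length $k_i$. Let $x_i\in(\Sigma\times\Omega)^{n_i}$ be its string of labels and $y_i$ its string of observations. Let $\nu_i$ be the conditional law of $x_i$ given the history before the round. For a string $x$, write $\Pr(x)$ for the probability that the label sequence of the play begins with $x$.

The product
$$\prod_{i\le m}\frac{\Pr(x_i\mid x_1\dots x_{i-1})}{k_i\,\nu_i(x_i)}$$
is a nonnegative supermartingale, because the numerators sum to $1$ over the strings of each of the $k_i$ possible lengths. It is almost surely bounded, so
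$$-\log\Pr(Z^n,Y^n)\ge-\log\Pr(x_1\dots x_m)\ge\sum_{i\le m}\big(-\log\nu_i(x_i)-\log k_i\big)-O(1).\tag{7}$$

Give each type of round a distribution $\tilde Q$ on observation strings. For a step, it is uniform on $\Omega$. For a $T$-block with $k=k_T$, it is
$$\tilde Q(y)=\tfrac12Q_T(y)\,\mathbf 1[|y|=k]+\tfrac1{2k}|\Omega|^{-|y|}\qquad(1\le|y|\le k).$$
Write $\tilde Q_i$ for the distribution belonging to round $i$. Let $\tilde P$ be the law of a concatenation of independent strings, each obtained by choosing one of the at most $2^N$ types uniformly and sampling its $\tilde Q$. The ratio $\tilde P(Y^n)/\Pr(Y^n)$ is also a nonnegative supermartingale. Therefore
$$\log\Pr(Y^n)\ge\log\tilde P(Y^n)-O(1)\ge\sum_{i\le m+1}\big(\log\tilde Q_i(y_i)-N\big)-O(1).\tag{8}$$
The last summand is bounded. Adding (7) and (8) gives $\ell_n\ge\sum_{i\le m}\xi_i-O(1)$, where
$$\xi_i=-\log\nu_i(x_i)+\log\tilde Q_i(y_i)-\log k_i-N.$$

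We claim that $\xi_i-(r-\delta)n_i-\eta_i$ has nonnegative mean given the history before round $i$. For a step, this follows from $\xi_i\ge-\log|\Omega|-N$ and $r\le R$.

Consider a $T$-block, and let $k=k_T$. All entropies and means below are conditional on the preceding history. Let $\gamma$ be the probability that the block is aborted. Let $b$ be a $k$-step strategy in $T$ that agrees with P2's strategy wherever the latter stays in $T$. Couple the block with a complete play of $(\alpha_T,b)$, with labels $x'$ and observations $y'$, so that the two coincide unless the block is aborted. The string $x'$ is determined by $x_i$, one bit saying whether the block was aborted, and at most $kc$ further bits if it was. Together with the definition of $\tilde Q$, this gives
$$H(x')\le H(x_i)+1+\gamma kc,\qquad \mathbb E\log\tilde Q_i(y_i)\ge\mathbb E\log Q_T(y')-1-\gamma(\log k+kc).$$
Since $F(\alpha_T,Q_T,b)=H(x')+\mathbb E\log Q_T(y')$, inequalities (6) and (5) give
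$$\mathbb E\xi_i\ge rk-3-N-2\log k-2\gamma kc\ge(r-\delta)k+\frac{\delta k}2-\gamma Ck.$$
The claim follows because $n_i\le k$ and $r\ge\delta$.

The strings $x_i$ range over a fixed finite set, so the variables $-\log\nu_i(x_i)$ have uniformly bounded second moments. All other terms are bounded. The strong law and $\sum_{i\le m}n_i\ge n-\Lambda^N$ finish the proof. ∎

We next identify subarenas in which P1 can win and cover the negative credits, and subarenas in which P2 can prevent a high rate. Let $\mathsf{Top}(U)$ be the set of states of largest priority in $U$. All attractors below are taken in $U$.

**Definition 7 (Opaque and revealing subarenas).** Fix $r\in\mathcal R$. The empty set is both $r$-opaque and $r$-revealing. A nonempty subarena $U$ is *$r$-opaque* if one of the following holds.

- (O1) Its largest priority is even, $g(U)\ge r$, and both $U\setminus\mathsf{Attr}_1(\mathsf{Top}(U))$ and $U\setminus\mathsf{Attr}_1(\{s_U\})$ are $r$-opaque.
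- (O2) It has a nonempty $r$-opaque 2-trap $T\ne U$ such that $U\setminus\mathsf{Attr}_1(T)$ is $r$-opaque.

It is *$r$-revealing* if one of the following holds.

- (R0) $g(U)<r$.
- (R1) Its largest priority is odd and $U\setminus\mathsf{Attr}_2(\mathsf{Top}(U))$ is $r$-revealing.
- (R2) It has a nonempty $r$-revealing 1-trap $T\neq U$ such that $U\setminus\mathsf{Attr}_2(T)$ is $r$-revealing.

The clauses refer only to smaller subarenas, so both properties are decidable.

**Lemma 5.** Every nonempty subarena has a nonempty $r$-opaque 2-trap or a nonempty $r$-revealing 1-trap.

*Proof.* We omit $r$ and prove two statements by induction on $|U|$.

(a) If $U$ has no nonempty revealing 1-trap, then $U$ is opaque.

(b) If $U$ has no nonempty opaque 2-trap, then $U$ is revealing.

Both hold for the empty set, and (a) implies the lemma. Let $U$ be nonempty.

For (a), $U$ itself is not revealing, so $g(U)\ge r$. Every proper 1-trap of $U$ inherits the hypothesis and is opaque by induction. If the largest priority is even, (O1) applies. If it is odd, the 2-trap $U\setminus\mathsf{Attr}_2(\mathsf{Top}(U))$ is not revealing, since (R1) fails. By (b) for this smaller set, it has a nonempty opaque 2-trap $T$. Then $T$ is a proper 2-trap of $U$, and (O2) applies.

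For (b), $U$ is not opaque, so by (a) it has a nonempty revealing 1-trap $T$. If $T=U$, we are done. Otherwise the smaller 2-trap $U\setminus\mathsf{Attr}_2(T)$ inherits the hypothesis and is revealing. Then (R2) applies. ∎

**Lemma 6.** If $U$ is $r$-opaque, one can construct a finite-memory strategy of P1 in $U$ with the following property. From every state of $U$ and against every deterministic strategy of P2 in $U$, almost surely the play is winning and $\underline\ell\ge r-\delta$.

*Proof.* By induction on $j=|U|$, we construct a strategy that wins in $U$ and plays in rounds, using only $T$-blocks with $T\subseteq U$ and $g(T)\ge r$. We also construct a potential $\Phi\in[0,\delta\Lambda^j/2]$, depending on the state and the memory between rounds, such that each round satisfies
$$\mathbb E[\eta+\Phi_{\rm after}-\Phi_{\rm before}\mid\text{preceding history}]\ge0.\tag{9}$$
The strong law then gives $\sum_{i\le m}\eta_i\ge-o(m)$, and Lemma 4 gives the rate.

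Put $\Gamma=\delta\Lambda^j/4$. By (5),
$$\Gamma(p/2)^N\ge2C\Lambda^{j-1}.\tag{10}$$

Let $X\subseteq U$ be nonempty with $U'=U\setminus\mathsf{Attr}_1(X)$ $r$-opaque. Define the routine $\mathsf{Seek}(X)$ as follows. It stops on $X$. Elsewhere in the attractor it plays a step, lowering the rank at P1's states. Whenever it starts in or enters $U'$, it starts the inductive strategy for $U'$ afresh. It follows that strategy until P2 leaves $U'$, which also ends the current round.

Give the routine the potential $\psi=\Gamma(p/2)^{\rm rank}$ on the attractor, and the inductive potential on $U'$. The latter is at most $\Lambda^{j-1}$, so $\psi\in[0,\Gamma]$. We check (9).

- At a state of positive rank, the rank drops with probability at least $p$. The next potential has mean at least $2\psi$, and the gain $\psi\ge C$ pays for the step.
- For a round in $U'$, compare with the round in which P2 stays in $U'$ instead of exiting. That round satisfies (9) by induction, and the two coincide if there is no exit. If there is one, the real credit is lower by at most $C\Lambda^{j-1}$. By (10), the real final potential is higher by at least $(2C-1)\Lambda^{j-1}\ge C\Lambda^{j-1}$.

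Each visit to the attractor stops the routine within $N$ steps with probability at least $p^N$. So, almost surely, a routine that never stops ends in one uninterrupted run of the strategy for $U'$, and the play is winning.

In case (O1), P1 repeats three stages forever:

1. $\mathsf{Seek}(\mathsf{Top}(U))$, with potential $\psi$;
2. $\mathsf{Seek}(\{s_U\})$, with potential $\Gamma+\psi$;
3. one $U$-block.

Passing from stage 1 to stage 2 does not lower the potential. Stage 3 starts at potential $2\Gamma$, cannot be aborted in $U$, and has credit $2\Gamma$. Hence (9) holds. If every stage ends, the largest priority of $U$, which is even, occurs infinitely often. Otherwise some routine never stops, and the play is almost surely winning as shown above.

In case (O2), P1 runs $\mathsf{Seek}(T)$ with potential $\psi$. If it stops, he follows the strategy for $T$ forever, with its potential increased by $\Gamma$. This is possible because $T$ is a 2-trap of $U$. The switch does not lower the potential, and the play is almost surely winning. In both cases $0\le\Phi\le2\Gamma$, as required. ∎

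**Lemma 7.** If $U$ is $r$-revealing, P2 has a keyed strategy in $U$ with the following property. From every state of $U$ and against every strategy of P1 in $U$, almost surely the play is losing for P1 or $\overline\ell\le r+\delta$.

*Proof.* We use induction on $|U|$. In case (R0), apply Lemma 3 with $k=k_U$. By (5), $\chi<r+(3+\log N)/k\le r+\delta$.

In cases (R1) and (R2), let $X$ be $\mathsf{Top}(U)$ and $T$ respectively. P2 lowers the rank in $\mathsf{Attr}_2(X)\setminus X$. Whenever the play starts in or enters $U\setminus\mathsf{Attr}_2(X)$, she starts the inductive strategy for that set with a fresh key. In (R1), she moves arbitrarily in $U$ at states of $X$. In (R2), on reaching $T$ she switches permanently to the strategy for $T$, again with a fresh key.

If the attractor is visited infinitely often, then almost surely the odd largest priority recurs in (R1), and $T$ is reached in (R2). So almost surely the play is losing, or ends in one uninterrupted run of an inductive strategy. Apply Lemma 1(b) to each of the countably many histories at which that run can begin. ∎

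We now combine these local guarantees. For $v:S\to\mathbb R$, let $\mathsf{Pre}\,v(s)$ be the maximum, minimum or mean of $v$ over the successors of $s$, according as $s$ belongs to P1, P2 or chance.

**Definition 8 (Value iteration).** Start from $\underline v_0=0$ and $\overline v_0=R$. Let $\underline v_{t+1}(s)$ be the largest of $\underline v_t(s)$, $\mathsf{Pre}\,\underline v_t(s)$ and the numbers
$$\min\big(\{r-\delta\}\cup\{\underline v_t(s'):s'\text{ an exit of P2 from }T\}\big),\tag{11}$$
where $r\in\mathcal R$ and $T\ni s$ is $r$-opaque. Let $\overline v_{t+1}(s)$ be the smallest of $\overline v_t(s)$, $\mathsf{Pre}\,\overline v_t(s)$ and the numbers
$$\max\big(\{r+\delta\}\cup\{\overline v_t(s'):s'\text{ an exit of P1 from }T\}\big),\tag{12}$$
where $r\in\mathcal R$ and $T\ni s$ is $r$-revealing.

**Lemma 8.** For every $t$ and every starting state $s$:

(a) one can construct a finite-memory winning strategy with $\mathbb E\underline\ell\ge\underline v_t(s)$ against every deterministic strategy of P2;

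(b) P2 has a keyed strategy with $\mathbb E\overline\ell\le\overline v_t(s)$ against every winning strategy.

If $S_c=\emptyset$, both bounds hold almost surely, without the expectations.

*Proof.* For $t=0$, use a memoryless winning strategy in (a), and Lemma 1(a) with uniform $q_n$ in (b).

For the inductive step, consider the term that defines the new iterate. If it is the old value, keep the old strategy. If it is the $\mathsf{Pre}$ term, let one move pass, choosing an optimal successor if the state belongs to the player concerned. Then use the inductive strategy at the successor. If it is (11) or (12), use Lemma 6 or Lemma 7 until the opponent leaves $T$, and then use the inductive strategy at the exit. P2 always continues with a fresh key.

By Lemma 1(b), the rates on each of these events are those of the strategy used last. In (a), the composed strategy is winning and has finite memory. In (b), the losing alternative of Lemma 7 has probability zero, and a winning strategy remains winning after any history of positive probability. This proves the bounds. An average of the successors' guarantees is needed only at chance states, which gives the last statement. ∎

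The iterates are monotone in $t$ and lie in $[0,R]$. Let $\underline v$ and $\overline v$ be their limits.

**Lemma 9.** At every state, $\overline v-\underline v\le3\delta$.

*Proof.* The updates are continuous. Hence $\underline v\ge\mathsf{Pre}\,\underline v$ and $\overline v\le\mathsf{Pre}\,\overline v$. Likewise $\underline v(s)$ is at least each term (11), and $\overline v(s)$ is at most each term (12), evaluated at the limits.

Suppose that $\Delta=\max(\overline v-\underline v)>3\delta$. Among the states attaining $\Delta$, let $U$ consist of those where $\overline v$ is largest. Write $\beta_1$ for this value and $\beta_0=\beta_1-\Delta$. Every state with $\overline v\ge\beta_1$ and $\underline v\le\beta_0$ lies in $U$. Consider $s\in U$.

- If $s\in S_1$, all successors have $\underline v\le\beta_0$, and one has $\overline v\ge\beta_1$. So one successor is in $U$, and those outside $U$ have $\overline v<\beta_1$.
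- If $s\in S_2$, all successors have $\overline v\ge\beta_1$, and one has $\underline v\le\beta_0$. So one successor is in $U$, and those outside $U$ have $\underline v>\beta_0$.
- If $s\in S_c$, the mean of $\overline v-\underline v$ over the successors is at least $\Delta$, so they all attain $\Delta$. Their values of $\overline v$ are then at most $\beta_1$ and have mean at least $\beta_1$. So they all lie in $U$.

Thus $U$ is a subarena. Choose $r\in\mathcal R$ with $\beta_0+\delta<r<\beta_1-\delta$, and apply Lemma 5.

Suppose that $U$ has a nonempty $r$-opaque 2-trap $T$. P2's exits from $T$ lie outside $U$, so (11) gives $\underline v>\beta_0$ on $T$. Otherwise $U$ has a nonempty $r$-revealing 1-trap $T$. P1's exits from $T$ lie outside $U$, so (12) gives $\overline v<\beta_1$ on $T$. Both conclusions contradict $T\subseteq U$. ∎

**Theorem 1.** In every finite turn-based stochastic parity arena with perfectly informed players in which P1 has a winning strategy, $\underline V=\overline V$. Denote this value by $V$. Given the arena and a rational $\varepsilon>0$, an algorithm computes a rational number within $\varepsilon$ of $V$ and a finite-memory randomized winning strategy such that
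$$\liminf_n\tfrac1nH(Z^n\mid Y^n,\kappa)\ge V-\varepsilon$$
against every keyed strategy of P2.

*Proof.* Fatou's lemma gives $\liminf_n\mathbb E\ell_n/n\ge\mathbb E\underline\ell$. Lemma 1(a) with uniform $q_n$ shows that $\mathbb E\max(\ell_n/n-R,0)\to0$. Hence Fatou's lemma applied to $R-\min(\ell_n/n,R)$ gives $\limsup_n\mathbb E\ell_n/n\le\mathbb E\overline\ell$. By Lemma 8,
$$\underline v_t(s_0)\le\underline V\le\overline V\le\overline v_t(s_0)\qquad\text{for all }t.$$
Lemma 9 gives $\overline V-\underline V\le3\delta$. Since $\delta$ can be arbitrarily small, $\underline V=\overline V$.

The algorithm takes $\delta\le\varepsilon/4$ and iterates until $\overline v_t(s_0)-\underline v_t(s_0)\le4\delta$. It terminates by Lemma 9. It outputs $\underline v_t(s_0)$ and the strategy of Lemma 8(a). That strategy's guarantee holds for each key, and therefore on average over keys. ∎

The next theorem is a quantitative counterpart of the all-or-nothing result of [1]. In a deterministic arena, P1 cannot obtain a higher rate by settling for a positive probability of success.

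**Theorem 2.** Suppose in addition that the arena has no chance states, and let $\varepsilon>0$.

- P1 has a finite-memory winning strategy with $\underline\ell\ge V-\varepsilon$ almost surely against every keyed strategy.
- P2 has a keyed strategy with $\overline\ell\le V+\varepsilon$ almost surely against every winning strategy.

*Proof.* At the last iteration of the algorithm, $V-\varepsilon\le\underline v_t(s_0)\le\overline v_t(s_0)\le V+\varepsilon$. Apply the last statement of Lemma 8. ∎

Perfect information cannot be dropped for either player. Name the players' edges by actions, and call a player *blind* if the choice of action may depend only on that player's own earlier actions.

**Theorem 3.** If P1 is required to be blind, or if P2 is, no algorithm approximates $\underline V$ within $1/10$.

*Proof.* For a probabilistic finite automaton, let $\mathrm{val}$ be the supremum of its acceptance probabilities. It is undecidable whether $\mathrm{val}>3/4$ or $\mathrm{val}\le1/4$, even under the promise that one of these holds [22].

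Let the blind player feed letters to the automaton, whose transitions are chance moves. The player may also say "stop", which leads to an accepting or a rejecting sink according to the automaton's state. Player and chance moves alternate, also inside the sinks. All priorities are $0$, and the observation is constant. A *noisy* chance move emits an independent fair secret bit, and all other moves emit a blank.

For blind P1, make only the chance moves in the accepting sink noisy. For blind P2, make exactly the other chance moves noisy. The pattern of blanks in $Z^n$ has at most $n+1$ possible values. Hence $H(Z^n\mid Y^n)$ is the expected number of noisy moves plus $O(\log n)$. So $\underline V$ equals $\mathrm{val}/2$ in the first case and $(1-\mathrm{val})/2$ in the second. An approximation within $1/10$ would decide the promise problem. ∎

**Lemma 10.** The value in Theorem 1 can be approximated within $\varepsilon$ in time bounded by a fixed tower of exponentials in the input size.

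*Proof.* We can take $\Lambda$ at most $(2/p)^N$ times a polynomial in $C/\delta$. Then $K=\Lambda^N$ is exponential in the input size, and the sets $\mathcal A$ and $\mathcal B$ are at most doubly exponential in $K$. Because $Q$ is bounded below, $F$ has an explicit modulus of continuity. A grid search of size triply exponential in $K$ therefore computes each $\hat J(U,s)$. Definition 7 is evaluated by dynamic programming over subsets of $S$.

By monotonicity, $\underline v$ is the least nonnegative fixed point of its update. It is thus defined by a formula of linear real arithmetic of elementary size, and can be found by quantifier elimination. Finally, $\underline v(s_0)\le V\le\underline v(s_0)+3\delta$. ∎

## IV. Examples

**Example 1.** The play consists of identical cycles, and every play is winning. At the start of a cycle, P1 chooses a secret bit. Then, $d$ times, P2 closes one of three lanes and P1 takes one of the other two. The observer sees only the lanes taken. A cycle has $1+2d$ steps.

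Every observation sequence is compatible with every sequence of bits, so every nontrivial property of the bits is opaque in the sense of [1]. Moreover, any two closures leave a common lane. Hence P2 cannot transmit even one bit with zero error in a fixed number of steps. Nevertheless,
$$V=\frac{\max\big(0,\ 1-d\log\frac32\big)}{1+2d}.$$

For the lower bound, let P1 choose uniformly at random. Over $m$ cycles against a deterministic P2, the secrets and observations together have entropy $m(1+d)$. The observations alone have entropy at most $md\log3$.

For the upper bound, consider a block of $k$ steps, and put $m=k/(1+2d)$. Let $b$ be a fixed list of closures, and let $A_b$ be the set of observation strings it allows. Jensen's inequality gives
$$F(\alpha,Q,b)\le m+\log Q(A_b)+O(1).$$
The mean of $Q(A_b)$ over uniformly random lists is at most $(2/3)^{md-O(1)}$. So $J_k(S,s)\le m(1-d\log\frac32)+O(1)$ for every $s$. Apply Lemma 3 with $k\to\infty$.

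For $d=1$, P1 retains about $0.415$ of each secret bit. For $d=2$, we have $\chi<0$ for large $k$. The observer then recovers every bit with probability one, whatever P1 does.

**Example 2.** A fair coin sends the play to the arena of Example 1 with either $d=1$ or $d=2$. Letting $\delta\to0$ in $\underline v\ge\mathsf{Pre}\,\underline v$ and $\overline v\le\mathsf{Pre}\,\overline v$ shows that the value at a chance state is the mean of the successors' values. Hence $V=(1-\log\frac32)/6$. P2's spare capacity in the second branch is of no use to her in the first. She forces rate $0$ with probability $1/2$, so Theorem 2 does not extend to arenas with chance states.

## V. Conclusion and Future Work

We have shown that, in finite turn-based stochastic parity games with perfectly informed players, the best opacity rate against a colluded opponent is computable and can be approached with finite memory. The guarantee covers every code that the opponent and the observer may share. The proof rests on a block value that subtracts the opponent's spare signaling capacity from the observer's uncertainty.

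The algorithm is far from practical, and the true complexity of approximation is open. We also do not know whether $V>0$ can be decided exactly. Concurrent arenas are not covered, because Lemmas 5 and 9 rely on each state having a single owner. Finally, Theorem 3 leaves room for decidable classes of partially informed players.
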